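\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{rem}[lemma]{Remark}

\title{Solving SLOPE in Exponentially High Dimensions\\ via Self-Calibrating Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SLOPE estimates a regression vector by least squares with a sorted $\ell_1$ penalty. Bu, Klusowski, Rush and Su showed that, under Gaussian designs, approximate message passing (AMP) approaches the SLOPE solution in an iterated limit: the sample size $n$ and the dimension $p$ first grow proportionally, and only then does the number of iterations grow. They asked for an extension in which $p$ grows faster than $n$. We give one that covers every $p\le e^{cn}$ and takes no limit. We choose the AMP thresholds from the data by a monotone scalar equation and prove that, with probability $1-Ce^{-cn}$, the iterates converge geometrically to the exact SLOPE solution for the prescribed weights. The bound holds at all iterations, its rate is explicit, and its constants do not depend on $p$. No sparsity or prior is required. With high probability, the support, signs and clusters of the solution are found after $O(\log(n+p))$ iterations. A state evolution describes both the iterates and the solution throughout this range of dimensions.
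\end{abstract}

\section{Introduction}

Suppose that a design $X\in\R^{n\times p}$ and a response
\begin{equation}
y=X\beta+w
\end{equation}
are observed, with unknown signal $\beta\in\R^p$ and noise $w\in\R^n$. Given weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$, the SLOPE estimator \cite{slope} is
\begin{equation}\label{eq:slope}
\hat\beta=\argmin_b\ \tfrac12\|y-Xb\|^2+J(b),\qquad J(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},
\end{equation}
where $|b|_{(i)}$ is the $i$th largest magnitude in $b$. Equal weights give the LASSO.

We study the solution of \eqref{eq:slope} by approximate message passing (AMP) \cite{dmm,bm}. Starting from $\beta^0=0$ and $z^0=y$, AMP iterates
\begin{equation}\label{eq:amp}
\beta^{t+1}=\prox_{\gamma_tJ}(\beta^t+X^\top z^t),\qquad z^{t+1}=y-X\beta^{t+1}+\omega_tz^t,
\end{equation}
where $\prox_{\gamma J}(u)$ minimizes $\frac12\|u-b\|^2+\gamma J(b)$. Two scalars must be specified, the threshold scale $\gamma_t$ and the Onsager coefficient $\omega_t$. Bu, Klusowski, Rush and Su \cite{bkrs} compute $\gamma_t$ from a prior on $\beta$. They take $\omega_t=\|\beta^{t+1}\|_0^*/n$, where $\|\cdot\|_0^*$ is the number of distinct nonzero magnitudes. For Gaussian $X$ and $n/p\to\delta\in(0,\infty)$, their main result \cite[Theorem 2]{bkrs} is
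\begin{equation}\label{eq:old}
\lim_{t\to\infty}\ \plim_{p\to\infty}\ \|\beta^t-\hat\beta\|^2/p=0,
\end{equation}
which extends the LASSO theorem of \cite{bm}. This statement gives no rate and does not concern any fixed problem size. It also excludes $p\gg n$, a case raised as a problem in \cite[Section 8]{bkrs}.

Later work has addressed parts of these questions for soft thresholding. Rush \cite{rush} gives a finite-sample form of \eqref{eq:old} for about $\log n/\log\log n$ iterations. Li and Wei \cite{liwei} follow AMP for $n/\log^4n$ iterations when the sparsity, $n$ and $p$ are of the same order. Their thresholds, like those of \cite{mmb}, aim at the smallest risk and not at a prescribed penalty. Ma, Kang, Silverstein and Baron \cite{ma} prove local stability of an AMP variant at fixed size and leave global convergence open. They also report that the usual calibration never reached the LASSO solution in their experiments. The SLOPE solution itself has been characterized by Gaussian comparison in \cite{hulu,wwm}. When $p\gg n$, geometric convergence of proximal gradient methods is known under restricted eigenvalue conditions, for sufficiently sparse signals and penalties that dominate the noise \cite{anw,xz}.

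\textbf{Main contributions.} We keep the form \eqref{eq:amp} and change how its two scalars are chosen. For Gaussian noise of variance $\sigma^2>0$ and every $p\le e^{cn}$, we prove that with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:new}
\|\beta^t-\hat\beta\|\le C\sigma\sqrt n\,(\kappa_*+\ve)^t\quad\text{for all }t\ge0,
\qquad \kappa_*=\max\Big\{\sqrt{\omega_*},\ 1-\frac{\sigma^2}{\tau_*^2}\Big\}.
\end{equation}
Here $\tau_*$ and $\omega_*$ are the effective noise level and the Onsager coefficient at the fixed point of \cite{bkrs}, and $\kappa_*$ is bounded away from one uniformly in $n$ and $p$. The signal is any vector with bounded signal-to-noise ratio. The weights may be any fixed positive multiple of $\sigma\sqrt{\log(2p/i)}$, however small. Both scalars can be computed without knowing $\sigma$ or a prior. To our knowledge, the result is new even for the LASSO.

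The difficulty when $p\gg n$ is that $\|X\|$ is of order $\sqrt{p/n}$, so the usual Lipschitz estimates lose this factor at every step. Our threshold rule turns each step into a convex problem whose solution stays in a set of bounded Gaussian width. It also turns state evolution into a descent method for a convex functional. We then control the curvature of this problem at all scales down to $e^{-cn}$, where the proximal operator becomes affine. The proof borrows Gaussian conditioning from \cite{bolt}, in a form close to \cite{liwei}, and the auxiliary objective from \cite{tah}. It also borrows the idea of using a Kac--Rice computation to condition on a fixed point when studying AMP \cite{cfm,huang}.

\textbf{Paper outline.} Section \ref{sec:alg} defines the algorithm and its state evolution, and Section \ref{sec:res} states the results. Section \ref{sec:proof} reduces them to a deterministic lemma with five conditions, which are verified in Section \ref{sec:ver}. Section \ref{sec:disc} discusses limitations.

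\section{Algorithmic Development}\label{sec:alg}

\textbf{Assumptions.} Fix $K\ge1$ and let $Z\sim\mathcal N(0,I_p)$.
\begin{itemize}
\item[\textbf{(A1)}] The entries of $X$ are i.i.d.\ $\mathcal N(0,1/n)$, and $w\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$.
\item[\textbf{(A2)}] The signal is deterministic and $\|\beta\|^2\le Kn\sigma^2$.
\item[\textbf{(A3)}] The weights are deterministic and $\E\|\prox_{KJ}(\sigma Z)\|^2\le n\sigma^2/4$.
\end{itemize}

\begin{rem}\label{rem:ass}
Assumption (A3) holds for all $n$ and $p$ if $\lambda_i\ge3K^{-1}\sigma\sqrt{\log(2p/i)}$. For i.i.d.\ signals and positive i.i.d.\ weights with $n/p\to\delta$, as in \cite{bkrs}, (A2) and (A3) hold eventually almost surely for some $K$. Our conclusions also hold, with probability tending to one, for i.i.d.\ noise from any fixed density with second moment $\sigma^2$. These claims are proved in Appendix \ref{app:ass}.
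\end{rem}

\textbf{SLOPE preliminaries.} The \emph{pattern} of $b$ consists of its signs together with the order and ties of its magnitudes. The vectors with this pattern form a relatively open subset of a subspace $S(b)$ of dimension $\|b\|_0^*$, and $J$ is linear on this subset. Hence the projection onto $S(b)$ of a subgradient of $J$ at $b$ depends only on the pattern. The proximal operator respects signs and order and is computed by isotonic regression \cite{slope}:
\begin{equation}\label{eq:iso}
|\prox_{\gamma J}(u)|_{(i)}=\Big(\min_{j\le i}\max_{l\ge i}\frac1{l-j+1}\sum_{q=j}^l\big(|u|_{(q)}-\gamma\lambda_q\big)\Big)_+ .
\end{equation}
Wherever the pattern of the output $b$ is locally constant, which is almost everywhere, the Jacobian of $\prox_{\gamma J}$ is the orthogonal projector onto $S(b)$.

\subsection{Calibrating the Thresholds from the Data}

A stationary point of the iteration in \cite{bkrs} solves SLOPE with a random multiple of $\lambda$, which depends on its number of clusters \cite[Lemma 2.2]{bkrs}. To reach the prescribed weights, we choose $\gamma_t$ in \eqref{eq:amp} so that
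\begin{equation}\label{eq:cal}
\frac{\|z^t\|^2}{\gamma_t}=\Big(\ip{z^t}{y-X\beta^{t+1}}+\tfrac12\|\beta^{t+1}-\beta^t\|^2\Big)_+ .
\end{equation}
With $u=\beta^t+X^\top z^t$, the expression in parentheses is $\frac12\|u-\prox_{\gamma_tJ}(u)\|^2$ plus a known constant. It is continuous and nondecreasing in $\gamma_t$. Thus \eqref{eq:cal} has a unique solution in $(0,\infty]$, where $\gamma_t=\infty$ means $\beta^{t+1}=0$. Solving it needs no further multiplication by $X$. If $z^t=0$, we set $\gamma_t=1$.

Equivalently, the update is the case $s_t=0$ of
\begin{equation}\label{eq:step}
\beta^{t+1}=\argmin_b\ \tfrac12q_t(b)_+^2+J(b),\qquad
q_t(b)=\frac{\ip{z^t}{y-Xb}+\frac12\|b-\beta^t\|^2}{\|z^t\|}-s_t\ip\xi b,
\end{equation}
with $\gamma_t=\|z^t\|/q_t(\beta^{t+1})_+$. Here $\xi\sim\mathcal N(0,I_p/n)$ is an independent probe, drawn once. Taking $s_t>0$ adds $s_t\|z^t\|\xi$ to the input of the proximal operator.

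\subsection{Analysis of the State Evolution}

For $\tau\ge\sigma$ and $\gamma>0$, put $B(\tau,\gamma)=\prox_{\gamma J}(\beta+\tau Z)$ and
\[
\mathsf F(\tau,\gamma)=\sigma^2+\tfrac1n\E\|B(\tau,\gamma)-\beta\|^2,\qquad
\mathsf D(\tau,\gamma)=\tfrac1n\E\|B(\tau,\gamma)\|_0^* .
\]
The population form of \eqref{eq:cal} defines $\gamma(\tau)$ as the solution of
\begin{equation}\label{eq:popcal}
\frac1\gamma+\mathsf D(\tau,\gamma)=\frac{\mathsf F(\tau,\gamma)+\tau^2}{2\tau^2}.
\end{equation}
Let $F(\tau)=\mathsf F(\tau,\gamma(\tau))^{1/2}$ and $\omega(\tau)=\mathsf D(\tau,\gamma(\tau))$. The state evolution is
\[
\tau_0^2=\sigma^2+\|\beta\|^2/n,\qquad \tau_{t+1}=F(\tau_t).
\]
Its fixed points solve the equations of \cite{bkrs}, written here for a fixed signal:
\begin{equation}\label{eq:fp}
\tau_*^2=\mathsf F(\tau_*,\gamma_*),\qquad \omega_*=\mathsf D(\tau_*,\gamma_*),\qquad \gamma_*(1-\omega_*)=1 .
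\end{equation}
The next result is proved in Appendix \ref{app:se}.

\begin{proposition}\label{prop:se}
Under (A2) and (A3), equations \eqref{eq:popcal} and \eqref{eq:fp} have unique solutions. There are $c,C>0$, depending only on $K$, such that $\tau_t/\sigma$, $\tau_*/\sigma$, $\gamma(\tau_t)$ and $\gamma_*$ lie in $[c,C]$, and
\[
\frac{|\tau_t-\tau_*|}\sigma+|\omega(\tau_t)-\omega_*|+\frac{\E\|B(\tau_t,\gamma(\tau_t))-B(\tau_*,\gamma_*)\|}{\sigma\sqrt n}\le Ce^{-ct}.
\]
In particular, the number $\kappa_*$ in \eqref{eq:new} is at most $1-c$.
\end{proposition}

\subsection{The Onsager Coefficient}

We analyze two rules. The first uses the expected number of clusters, and the second uses only the data.
\begin{itemize}
\item[\textbf{(O)}] For all $t$, take $s_t=0$ and $\omega_t=\omega(\tau_t)$.
\item[\textbf{(D)}] Fix $t_0\ge1$ and $s\in(0,1)$. For $t<t_0$, take $s_t=s$ and $\omega_t=\ip\xi{\beta^{t+1}}/(s\|z^t\|)$. For $t\ge t_0$, take $s_t=0$ and $\omega_t=\omega_{t_0-1}$.
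\end{itemize}
Rule (D) is a variant of the Monte Carlo divergence estimate used in \cite{damp}.

\section{Finite-Sample Characterization of SLOPE}\label{sec:res}

\subsection{AMP Converges to the SLOPE Estimate}

\begin{theorem}\label{thm:main}
For every $K\ge1$ and $\ve>0$ there are positive constants $c,C,t_0,s$, depending only on $K$ and $\ve$, with the following property. Assume (A1)--(A3) and $p\le e^{cn}$, and run AMP with the update \eqref{eq:step} and either rule (O) or rule (D). Then $\hat\beta$ is almost surely unique, and:
\begin{enumerate}
\item[(a)] With probability at least $1-Ce^{-cn}$,
\[
\|\beta^t-\hat\beta\|\le C\sigma\sqrt n\,(\kappa_*+\ve)^t\qquad\text{for all }t\ge0 .
\]
\item[(b)] With probability at least $1-C/(n+p)$, the iterate $\beta^t$ has the pattern of $\hat\beta$ for all $t\ge C\log(n+p)$.
\end{enumerate}
\end{theorem}

For small $\ve$, part (a) shows that accuracy $u\sigma\sqrt n$ costs $O(\log(2/u))$ multiplications by $X$ and $X^\top$, simultaneously for all $u\in(0,1)$. In the proportional regime it gives the conclusion \eqref{eq:old} with a geometric rate, and with the two limits in either order.

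\subsection{Distribution of the Iterates and of the SLOPE Estimate}

The same proof gives a counterpart of \cite[Theorem 3]{bkrs} in this range of dimensions.

\begin{theorem}\label{thm:dist}
The constants in Theorem \ref{thm:main} can be chosen so that, for each $1$-Lipschitz $\psi:\R^p\to\R$, the following bounds hold with probability at least $1-Ce^{-cn}$:
\begin{gather*}
\sup_{t\ge0}\big|\psi(\beta^{t+1})-\E\psi(B(\tau_t,\gamma(\tau_t)))\big|\le\ve\sigma\sqrt n,\\
\big|\psi(\hat\beta)-\E\psi(B(\tau_*,\gamma_*))\big|\le\ve\sigma\sqrt n,\qquad
\big|\|\hat\beta\|_0^*/n-\omega_*\big|\le\ve .
\end{gather*}
\end{theorem}

For example, $\psi(b)=\|b-\beta\|$ shows that $\|\hat\beta-\beta\|^2/n$ concentrates at $\tau_*^2-\sigma^2$.

\section{Proof that AMP Finds the SLOPE Solution}\label{sec:proof}

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Normalization.} Divide $y,\beta,w,\lambda$ by $\sigma\sqrt n$, and divide $\tau$ by $\sigma$. From now on, a \emph{Gaussian} vector or matrix has i.i.d.\ $\mathcal N(0,1/n)$ entries. Put $N=n+p$ and $\kappa_j=\kappa_*+j\ve/4$ for $1\le j\le4$. We may assume that $n$ is large and that $\ve$ is small enough for $\kappa_4\le1-c$. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on $K$.

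The matrix $A=[X,-w]$ is Gaussian. Identify $b$ with the point $m=(b-\beta,1)$ of $\cH=\R^p\times\{1\}$, so that $y-Xb=-Am$. We regard $J$ and $q_t$ as functions on $\cH$, so $\partial J(m)=\partial J(b)\times\R$. The iterate $\beta^t$ becomes $m^t$, and $J(m^0)=0$. For $g\in\R^{p+1}$, define
\[
Q_\tau(m,g)=\frac{\|m\|^2}{2\tau}+\frac\tau2-\ip gm,\qquad Q(m,g)=\min_{\tau>0}Q_\tau(m,g)=\|m\|-\ip gm .
\]
Let $\rho(\tau)=\tau/\gamma(\tau)$ and $\rho_*=\rho(\tau_*)$. Let $M_\tau(g)$ minimize $\rho(\tau)Q_\tau(\cdot,g)+J$ over $\cH$. This is a $\tau$-Lipschitz function of $g$, and for Gaussian $g$ it corresponds to $B(\tau,\gamma(\tau))$. By Stein's identity and \eqref{eq:popcal},
\begin{equation}\label{eq:stein}
\E\|M_\tau\|^2=F(\tau)^2,\qquad \E\ip g{M_\tau}=\tau\omega(\tau),\qquad \E Q_\tau(M_\tau,g)=\rho(\tau).
\end{equation}
Put $V(\tau)=\frac12\rho(\tau)^2+\E J(M_\tau)$. Appendix \ref{app:se} shows that $V(\tau_t),V(\tau_*)\le\tau_0^2/2$. Fix $R=R(K)$ larger than both $4\sup_t\tau_t$ and $\tau_0^2+2$, and set
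\begin{gather*}
\cB=\{m\in\cH:\|m\|\le R,\ J(m)\le R\},\qquad \|g\|_\cB=\max_{m\in\cB}|\ip gm|,\\
\mathsf V(\tau,g)=\min_{m\in\cB}\ \tfrac12Q_\tau(m,g)_+^2+J(m).
\end{gather*}

We record three elementary inequalities. For $\rho\ge0$ and $x\in\R$,
\begin{equation}\label{eq:sq}
\tfrac12x_+^2\ge\rho x-\tfrac12\rho^2+\tfrac12(x_+-\rho)^2 .
\end{equation}
For $m,m'\in\cH$ of bounded norm,
\begin{equation}\label{eq:angle}
\|m\|-\frac{\ip{m'}m}{\|m'\|}=\frac{\|m\|}2\Big\|\frac m{\|m\|}-\frac{m'}{\|m'\|}\Big\|^2\ge c\|m-m'\|^2,
\end{equation}
because the last coordinate of $m/\|m\|$ is $1/\|m\|$. Finally, let $\mathsf d(g)=\|\prox_{KJ}(g_1,\dots,g_p)\|$, which is the distance from $(g_1,\dots,g_p)$ to $K\partial J(0)$. For $m,m'\in\cH$,
\begin{equation}\label{eq:width}
|\ip g{m-m'}|\le KJ(m)+KJ(m')+\mathsf d(g)\|m-m'\| .
\end{equation}
Assumption (A3) says that $\E\,\mathsf d(g)^2\le1/4$ for Gaussian $g$. Taking $m'=m^0$ gives $\E\|g\|_\cB\le C$, whatever the value of $p$.

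\textbf{Planting the solution.} For $\hat g\in\R^{p+1}$, let $\hat m$ minimize $\frac12Q(\cdot,\hat g)_+^2+J$ over $\cH$. It is unique: the norm is strictly convex on $\cH$, and a minimizer at which $Q\le0$ must be $m^0$. Write
\[
\hat\tau=\|\hat m\|,\quad\hat\rho=Q(\hat m,\hat g),\quad\hat\omega=1-\hat\rho/\hat\tau,\quad v=\hat m/\hat\tau,\quad a=\hat g-v,\quad\Pi=I-vv^\top .
\]
Let $S\subset\R^p\times\{0\}$ be the pattern subspace of $\hat m$, with dimension $k$ and orthogonal projector $P$. If $\hat\rho>0$, the optimality condition is $\hat\rho a\in\partial J(\hat m)$. Suppose in addition that
\begin{equation}\label{eq:plant}
A=\nu a^\top+W,\qquad\|\nu\|=1,\qquad W^\top\nu=0,\qquad Wv=0 .
\end{equation}
Then $-A\hat m=\hat\rho\nu$ and $-A^\top A\hat m=\hat\rho a$, so $\hat m$ solves SLOPE. Conversely, if $y\ne0$, every SLOPE solution $m$ has $Am\neq0$. It arises from exactly one such triple $(\hat g,\nu,W)$, given by $\nu=-Am/\|Am\|$ and $\hat g=A^\top\nu+m/\|m\|$. A related matching of optimality conditions appears in \cite{mh}.

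Under the \emph{planted law} $\widehat\PP$, the vector $\hat g$ is Gaussian, $\nu$ is uniform on the sphere, and $W=(I-\nu\nu^\top)A'\Pi$ for a Gaussian matrix $A'$. The variables $\hat g,\nu,A',\xi$ are independent. The following tool is proved in Appendix \ref{app:plant}.

\begin{lemma}\label{lem:plant}
Under (A1), the SLOPE solution is almost surely unique. For every event $\mathcal A$ determined by $(\hat g,\nu,W,\xi)$, and every $\eta\in[2/n,1]$,
\[
\PP(\mathcal A)\le4n^{3/2}\,\widehat\PP(\mathcal A)^{1/2},\qquad
\PP(|k/n-\hat\omega|>\eta)\le4\sqrt n\,e^{-\eta^2n/16}.
\]
\end{lemma}

\textbf{The local problem.} Suppose that $\hat m\in\cB$ and $\hat\rho>0$. On the convex set
\[
\mathcal D=\{(d,\chi):\ \hat m+d\in\cB,\ \ J(\hat m+d)\le J(\hat m)+\hat\rho\chi\le R\},
\]
use the norm $|(d,\chi)|^2=\|d\|^2+\hat\tau\chi^2/\hat\rho$, and define
\begin{equation}\label{eq:Phi}
\Phi(x)=\max_{(d,\chi)\in\mathcal D}\Big\{\ip xd-\tfrac12|(d,\chi)|^2-\hat\tau\big(\chi-\ip ad\big)\Big\}.
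\end{equation}
We have $(0,0)\in\mathcal D$ and $\chi\ge\ip ad$ on $\mathcal D$, so $0\le\Phi(x)\le\|x\|^2/2$. The function $\Phi$ is convex, has a $1$-Lipschitz gradient, and does not depend on the last coordinate of $x$. By strong concavity, the maximizer has norm at most $\sqrt{2\Phi(x)}$. In particular, $\sqrt{2\Phi}$ is $1$-Lipschitz.

\subsection{Main Technical Lemma}

Let $A$ have the form \eqref{eq:plant}, and write
\[
d^t=m^t-\hat m,\qquad z^t=h_t\nu+e^t\ \text{ with }e^t\perp\nu,\qquad r_t=\|d^t\|+\|e^t\| .
\]
Append an independent $\mathcal N(0,1/n)$ coordinate to $\xi$. The conditions below involve an integer $T$, tolerances $\eta,\theta,r_0,\mu\in(0,1]$, and matrices $U\in\R^{n\times(p+1)}$, $G\in\R^{(p+1)\times(T+1)}$ and $E\in\R^{n\times(T+1)}$ with $E^\top E=I$. Put $\Gamma=[\hat g,G,\xi]$.

\begin{itemize}
\item[\textbf{(1)}] We have $\|U\|\le1+\eta$. For $t\le T$, the vector $e^t$ lies in the range of $E$, and
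\begin{gather*}
\|(W-U-EG^\top)d^t\|\le\eta\|d^t\|,\qquad\|(W-U-EG^\top)^\top e^t\|\le\eta\|e^t\|,\\
\|(U^\top U-\Pi)d^t\|\le\eta\|d^t\| .
\end{gather*}
\item[\textbf{(2)}] We have $\|\Gamma^\top m^0\|+\|G^\top\hat m\|\le\eta$ and $\max_{m\in\cB}\|\Gamma^\top m\|\le C$. For every unit vector $f$ and every $\tau\in\{\tau_0,\dots,\tau_{t_0},\tau_*\}$, writing $M=M_\tau(\Gamma f)$ and $\rho=\rho(\tau)$,
\[
\big|\|M\|-F(\tau)\big|\le\eta,\quad \rho Q_\tau(M,\Gamma f)+J(M)-\tfrac12\rho^2\ge V(\tau)-\eta,\quad \mathsf V(\tau,\Gamma f)\le V(\tau)+\eta .
\]
Also, $|\mathsf V(\tau,\Gamma f)-\mathsf V(\tau,\Gamma f')|\le\eta$ whenever $\tau\in[\frac12,R]$ and $\|f\|=\|f'\|\in[1,2]$.
\item[\textbf{(3)}] Whenever $|\alpha|,\|f\|\le r_0$,
\[
\big|\Phi(\alpha v+Gf)-\Phi(\alpha v)-\tfrac12\hat\omega\|f\|^2\big|\le\theta\big(\alpha^2+\|f\|^2+\kappa_1^{2T}\big).
\]
\item[\textbf{(4)}] We have $\|A\|\le N$. If $d\in S$ and $d'\in S^\perp$ have norm at most $\mu$, then $\hat m+d$ has the pattern of $\hat m$, and $\hat\rho a+d'\in\partial J(\hat m+d)$.
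\item[\textbf{(5)}] Every unit vector $d\in S$ satisfies $\big|1+\omega_*-\|Wd\|^2\big|\le\kappa_2+\omega_*/\kappa_2$.
\end{itemize}
Lemma \ref{lem:stab} below shows that (2) implies $\hat m\in\cB$ and $\hat\rho\ge c$ for small $\eta$, so $\Phi$ is defined.

\begin{lemma}\label{lem:main}
There is $\theta=\theta(K,\ve)>0$ such that, for every $r_0>0$, one can choose $t_0$ (as large as desired), $s$, $\eta$ and $C'$, independently of $n,p,\beta,\lambda$, with the following property. Suppose that $n$ and $T$ are large enough in terms of these constants, that $N^{11}\kappa_4^T\le\mu$, and that (1)--(5) hold. Then, for all $t\ge0$:
\begin{enumerate}
\item[(i)] $r_t\le C'\kappa_4^t$;
\item[(ii)] $m^{t+1}$ has the pattern of $\hat m$ if $N^{11}\kappa_4^t\le\mu$;
\item[(iii)] $\|m^{t+1}-M_\tau(\Gamma f)\|\le\ve/3$ for some unit vector $f$, where $\tau=\tau_t$ if $t<t_0$ and $\tau=\tau_*$ otherwise.
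\end{enumerate}
\end{lemma}

Section \ref{sec:ver} proves that the conditions are likely under the planted law.

\begin{proposition}\label{prop:ver}
For every $\theta>0$ there is $r_0=r_0(K,\theta)>0$ such that, for all $t_0,s$ and all small $\eta$, the following holds. If $c_2>0$ is small enough and $T=\lfloor c_2n\rfloor$, then $U,G,E$ can be constructed on an extension of the planted probability space so that $\Gamma$ is Gaussian and
\[
\widehat\PP\big(|k/n-\hat\omega|\le\eta\text{ and one of (1)--(5) fails}\big)\le e^{-c_3n}+N^C\mu
\]
for all large $n$, all $p\le e^{c_3n}$ and all $\mu$. Here $c_2,c_3>0$ do not depend on $n,p,\beta,\lambda,\mu$.
\end{proposition}

We also need a uniform concentration inequality. Its proof is an argument of Schechtman \cite{sch}.

\begin{lemma}\label{lem:sch}
Let $\Gamma$ be a Gaussian matrix with $l$ columns, let $g$ be one of them, and let $\varphi$ be $L$-Lipschitz. With probability at least $1-2e^{-u^2}$,
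\[
\sup_{\|f\|=1}|\varphi(\Gamma f)-\E\varphi(g)|\le CL(\sqrt l+u)/\sqrt n,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For unit vectors $f,f'$, the vectors $\Gamma(f+f')$ and $\Gamma(f-f')$ are independent. Given the first, $\varphi(\Gamma f)-\varphi(\Gamma f')$ is an odd $L$-Lipschitz function of the second. It is therefore centered and sub-Gaussian with parameter $L\|f-f'\|/\sqrt n$. Now apply Dudley's tail bound \cite[Theorem 8.1.6]{ver} on the sphere, together with Gaussian concentration at one point.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:dist}]
Choose $\theta$, then $r_0$, then $t_0,s,\eta$, and then $c_2$, as above. Take $\mu=\kappa_4^{T/2}$. If $p\le e^{cn}$ with $c$ small enough, then $N^{11}\kappa_4^T\le\mu$ and $N^C\mu$ is exponentially small. Lemma \ref{lem:main}(i), Proposition \ref{prop:ver} and Lemma \ref{lem:plant} give Theorem \ref{thm:main}(a). Taking instead $\mu=N^{-C''}$, with $C''$ a large constant, and using (ii) gives Theorem \ref{thm:main}(b).

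For Theorem \ref{thm:dist}, apply Lemma \ref{lem:sch} under $\widehat\PP$ to the finitely many functions $\psi\circ M_\tau$ in (iii). After decreasing $c_2$, their deviations are at most $\ve/3$ outside an event of exponentially small probability. By Proposition \ref{prop:se}, we can take $t_0$ so large that $|\E\psi(M_{\tau_t})-\E\psi(M_{\tau_*})|\le\ve/3$ for $t\ge t_0$. Lemma \ref{lem:plant} then gives the first bound, and letting $t\to\infty$ gives the second. The third follows from Lemma \ref{lem:plant} and Lemma \ref{lem:stab} below.
\end{proof}

\subsection{Proof of the Main Technical Lemma}

We begin with a consequence of Condition (2). Let $f^\circ$ and $f^\bullet$ be the first and last coordinate vectors, so that $\Gamma f^\circ=\hat g$ and $\Gamma f^\bullet=\xi$.

\begin{lemma}\label{lem:stab}
Assume (2). Let $\tau\in\{\tau_0,\dots,\tau_{t_0},\tau_*\}$ and $\|f\|=1$. Let $q$ be convex on $\cH$, with $|q-Q_\tau(\cdot,\Gamma f)|\le\delta$ on $\cB$. If $\delta+\eta\le c$, then every minimizer $m$ of $\frac12q_+^2+J$ over $\cH$ lies in $\cB$. Up to errors $O((\delta+\eta)^{1/4})$, it satisfies
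\begin{gather*}
m=M_\tau(\Gamma f),\qquad\|m\|=F(\tau),\qquad Q_\tau(m,\Gamma f)=\rho(\tau),\\
J(m)=V(\tau)-\tfrac12\rho(\tau)^2,\qquad\Gamma^\top m=\tau\omega(\tau)f .
\end{gather*}
The same conclusions hold for $\hat m$, with $\tau=\tau_*$, $f=f^\circ$ and $\delta=O(\sqrt\eta)$. In particular, $(\hat\tau,\hat\rho,\hat\omega)\to(\tau_*,\rho_*,\omega_*)$ uniformly as $\eta\to0$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(\tau)$. By (2) and strong convexity, for all $m\in\cH$ and all unit vectors $f'$,
\begin{equation}\label{eq:basic}
\rho Q_\tau(m,\Gamma f')+J(m)-\tfrac12\rho^2\ge V(\tau)-\eta+\frac\rho{2\tau}\|m-M_\tau(\Gamma f')\|^2 .
\end{equation}
Let $m$ minimize $\frac12q_+^2+J$ over $\cB$. Since $Q_\tau(\cdot,\Gamma f)$ is bounded on $\cB$,
\[
\tfrac12Q_\tau(m,\Gamma f)_+^2+J(m)\le V(\tau)+O(\delta+\eta).
\]
Together with \eqref{eq:sq} and \eqref{eq:basic}, this gives the first four relations with error $O(\sqrt{\delta+\eta})$. Thus every such $m$ is in the relative interior of $\cB$, and by convexity these are all the minimizers over $\cH$. By \eqref{eq:stein}, $\ip f{\Gamma^\top m}=\tau\omega(\tau)+O(\sqrt{\delta+\eta})$. Taking $f'$ parallel to $\Gamma^\top m$ in \eqref{eq:basic} gives $\|\Gamma^\top m\|\le\ip f{\Gamma^\top m}+O(\delta+\eta)$. The last relation follows.

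Now let $M=M_{\tau_*}(\hat g)$. Since $\rho_*(\hat g-M/\tau_*)\in\partial J(M)$, inequality \eqref{eq:sq} and Condition (2) give, for $m\in\cB$,
\[
\tfrac12Q(m,\hat g)_+^2+J(m)\ge V(\tau_*)+\rho_*\big(\|m\|-\ip Mm/\|M\|\big)-O(\eta).
\]
The minimum of the left side over $\cB$ is at most $V(\tau_*)+\eta$. By \eqref{eq:angle}, its minimizer is within $O(\sqrt\eta)$ of $M$. That minimizer is therefore interior and equals $\hat m$. Finally, $\hat m$ also minimizes $\frac12Q_{\hat\tau}(\cdot,\hat g)_+^2+J$, so the first part applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Steps 3 and 4 below fix $\theta$, then a tolerance $\delta_1$, and then a much smaller tolerance $\delta_2$. Step 2 chooses $t_0,s,\eta$ in terms of $\delta_2$.

\medskip\noindent\textbf{Step 1: the error variables.} By \eqref{eq:plant}, the residual update is
\begin{equation}\label{eq:res}
e^{t+1}=\omega_te^t-Wd^{t+1},\qquad h_{t+1}-\hat\tau=\omega_t(h_t-\hat\tau)+(\omega_t-\hat\omega)\hat\tau-\ip a{d^{t+1}} .
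\end{equation}
Define
\[
\alpha_t=\ip v{d^t},\qquad\pi_t=h_t-\hat\tau-\alpha_t,\qquad\zeta^t=e^t+Ud^t,\qquad\Delta_t=|\pi_t|+\|\zeta^t\|+\eta .
\]
For $t<T$, Condition (1) gives
\begin{align}
d^t+W^\top e^t&=GE^\top e^t+\alpha_tv+U^\top\zeta^t+O(\eta r_t),\label{eq:input}\\
\zeta^{t+1}&=E\big(\omega_tE^\top e^t-G^\top d^{t+1}\big)+O(\eta\|d^{t+1}\|),\qquad\pi_{t+1}=\omega_th_t-\ip{\hat g}{m^{t+1}} .\label{eq:defect}
\end{align}
Equation \eqref{eq:defect} also holds at $t=-1$ with $z^{-1}=0$. Hence $\Delta_0=O(\eta)$.

Let $f_t=(h_t,E^\top e^t,0)/\|z^t\|$, which is a unit vector. Suppose that $m^t\in\cB$ and $\Delta_t\le c$. Then $h_t=\ip v{m^t}+O(\Delta_t)$ and $\|e^t\|^2=\|\Pi m^t\|^2+O(\Delta_t)$. By \eqref{eq:input}, $m^t+A^\top z^t=\|z^t\|\Gamma f_t+O(\Delta_t)$. Expanding the square in \eqref{eq:step}, we obtain
\begin{equation}\label{eq:approx}
\|z^t\|=\|m^t\|+O(\Delta_t),\qquad q_t=Q_{\|z^t\|}\big(\cdot,\Gamma(f_t+s_tf^\bullet)\big)+O(\Delta_t)\quad\text{on }\cB .
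\end{equation}

\medskip\noindent\textbf{Step 2: the first $t_0$ iterations.} Fix $t_0$. Write $o(1)$ for a quantity bounded by a function of $K,t_0,s,\eta$ that vanishes when first $\eta\to0$ and then $s\to0$. Under rule (O), the parameter $s$ is absent. We show by induction on $t\le t_0$ that $m^t\in\cB$, that $\|m^t\|=\tau_t+o(1)$, and that $\Delta_t\to0$ as $\eta\to0$ for each fixed small $s$.

These claims hold at $t=0$. If they hold at $t<t_0$, then \eqref{eq:approx} and Lemma \ref{lem:stab} give $m^{t+1}\in\cB$ and
\begin{equation}\label{eq:track}
\begin{gathered}
m^{t+1}=M_{\tau_t}(\Gamma f_t)+o(1),\qquad\|m^{t+1}\|=\tau_{t+1}+o(1),\\
\Gamma^\top m^{t+1}=\omega(\tau_t)\|z^t\|f_t+o(1).
\end{gathered}
\end{equation}
Under (O), equation \eqref{eq:defect} completes the induction.

Under (D), put $f=f_t+sf^\bullet$. By \eqref{eq:approx}, the point $m^{t+1}$ attains the minimum $\mathsf V(\|z^t\|,\Gamma f)$ up to $O(\Delta_t)$. Rotate $f$ into the direction of $\Gamma^\top m^{t+1}$. By the last part of (2), this lowers the objective at $m^{t+1}$ by at most $O(\Delta_t)$. Since $Q_{\|z^t\|}(m^{t+1},\Gamma f)\ge c$, we get
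\[
\|f\|\,\|\Gamma^\top m^{t+1}\|-\ip f{\Gamma^\top m^{t+1}}=O(\Delta_t).
\]
So $\Gamma^\top m^{t+1}=\omega'\|z^t\|f+O(\sqrt{\Delta_t})$ for some scalar $\omega'$. The last coordinate gives $\omega_t=\omega'+O(\sqrt{\Delta_t}/s)$. Then \eqref{eq:defect} gives $\Delta_{t+1}=O(\sqrt{\Delta_t}/s)$, which completes the induction. Comparison with \eqref{eq:track} also gives $\omega_t=\omega(\tau_t)+o(1)$.

Next, $|\tau_t-\tau_*|\le Ce^{-ct}$, so Lemma \ref{lem:stab} also applies to $m^{t+1}$ with $\tau=\tau_*$ once $t\ge C$. Insert its conclusions into \eqref{eq:basic} with $f'=f^\circ$. Up to errors $Ce^{-ct}+o(1)$, this gives
\[
\frac{\rho_*}{2\tau_*}\|d^{t+1}\|^2\le\rho_*\ip{f_t-f^\circ}{\Gamma^\top m^{t+1}}=\rho_*\omega_*(\tau_*-h_t).
\]
Up to the same errors, $\|d^t\|^2=\|m^t\|^2+\hat\tau^2-2\hat\tau(h_t-\pi_t)=2\tau_*(\tau_*-h_t)$. Therefore
\[
\|d^{t+1}\|^2\le\omega_*\|d^t\|^2+Ce^{-ct}+o(1).
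\]
Given any $\delta_2>0$, we can thus choose $t_0$ large, then $s$ small, and then $\eta\le\delta_2$ small, so that
\begin{equation}\label{eq:handoff}
r_{t_0}+|h_{t_0}-\hat\tau|+|\hat\tau-\tau_*|+|\hat\omega-\omega_*|+\sup_{t\ge t_0}|\omega_t-\hat\omega|\le\delta_2 .
\end{equation}
We can also ensure that $\hat\omega\le\kappa_1^2$, that $1-\hat\tau^{-2}\le\kappa_1$, and that (iii) holds for $t<t_0$.

\medskip\noindent\textbf{Step 3: contraction until time $T$.} In Steps 3 and 4, $O(\cdot)$ may also depend on $\ve$. Let $t_0\le t<T$, and suppose that $m^t\in\cB$ and
\begin{equation}\label{eq:hyp}
r_t+|h_t-\hat\tau|\le\delta_1,\qquad\text{where }\delta_2\le\delta_1\le\theta .
\end{equation}
Put
\[
d=d^{t+1},\qquad\chi=\big(J(m^{t+1})-J(\hat m)\big)/\hat\rho,\qquad r=r_t+r_{t+1}+|\chi|+\kappa_1^T .
\]
By \eqref{eq:approx}, $q_t$ is within $O(\delta_1)$ of $Q_{\tau_*}(\cdot,\hat g)$ on $\cB$. Lemma \ref{lem:stab} shows that $m^{t+1}\in\cB$ and that $d$, $\chi$ and $\Gamma^\top d$ tend to zero with $\delta_1$. So do $\ip ad$ and, by \eqref{eq:defect}, $\zeta^{t+1}$. We fix $\delta_1$ so small that $r+|\ip ad|\le\min\{\theta,\ve r_0/20\}$ for large $T$.

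We first relate the step to $\Phi$. Its optimality condition is
\begin{equation}\label{eq:kkt}
\rho'(a+x')\in\partial J(\hat m+d),\qquad x'=(d^t+W^\top e^t-d)/h_t,
\end{equation}
where, by \eqref{eq:cal},
\begin{equation}\label{eq:rho}
\rho'=\frac{h_t}{\gamma_t}=\frac{h_t}{h_t^2+\|e^t\|^2}\Big(h_t\big(\hat\rho-\ip ad\big)-\ip{e^t}{Wd}+\tfrac12\|d-d^t\|^2\Big)_+ .
\end{equation}
By \eqref{eq:res}, $Wd=O(r)$. Hence $\rho'=\hat\rho-\ip ad+O(r^2)$ and $\ip{x'}d=O(r^2)$. The subgradient inequalities at $\hat m$ and at $\hat m+d$ give
\[
\hat\rho\ip ad\le\hat\rho\chi\le\rho'\ip{a+x'}d\le\hat\rho\ip ad+O(r^2).
\]
Thus $\ip ad=\chi+O(r^2)$, and
\[
\iota:=\hat\tau+\hat\tau\chi/\hat\rho-\hat\tau\hat\rho/\rho'=O(r^2).
\]
Take $x=d+\hat\tau x'$ in \eqref{eq:Phi}, and add the linear term $\iota\chi$ to the objective. Its gradient at our point $(d,\chi)$ is then $(\hat\tau/\rho')\big(\rho'(a+x'),-\hat\rho\big)$. By \eqref{eq:kkt}, this is an outer normal to $\mathcal D$, so $(d,\chi)$ is the maximizer. By \eqref{eq:input},
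\[
\|x-\alpha_tv-Gf\|\le\|\zeta^t\|+O(\theta r),\qquad f=(\hat\tau/h_t)E^\top e^t .
\]
For small $\theta$, the point $(d,\chi)$ therefore maximizes the objective of $\Phi(\alpha_tv+Gf)$ plus a linear function of dual norm at most
\[
\ell=\|\zeta^t\|+\sqrt\theta\,r .
\]
By strong concavity, it is within $\ell$ of the unperturbed maximizer, and its unperturbed value is at least $\Phi(\alpha_tv+Gf)-\ell^2/2$.

Now use $(d,\chi)$ as a candidate in the maximum defining $\Phi((\alpha_t+\alpha')v+G(f+f'))$, where $|\alpha'|,\|f'\|\le\ell/\kappa_1$. These arguments are within the range of Condition (3). With $\phi(\alpha)=\Phi(\alpha v)$, that condition gives
\begin{equation}\label{eq:key}
\alpha'\big(\alpha_{t+1}-\phi'(\alpha_t)\big)+\ip{f'}{G^\top d-\hat\omega f}\le\tfrac12\big(\ell^2+\alpha'^2+\kappa_1^2\|f'\|^2\big)+O(\theta r^2).
\end{equation}
The first $p$ coordinates of $v$ have squared norm $1-\hat\tau^{-2}\le\kappa_1$, so $|\phi'(\alpha_t)|\le\kappa_1|\alpha_t|$. We deduce that
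\begin{equation}\label{eq:tri}
\begin{aligned}
\|\zeta^{t+1}\|&\le\kappa_1\|\zeta^t\|+O(\sqrt\theta\,r),\\
|\alpha_{t+1}|&\le\kappa_1|\alpha_t|+\|\zeta^t\|+O(\sqrt\theta\,r),\\
|(d,\chi)|&\le\kappa_1\|d^t\|+|\alpha_t|+2\|\zeta^t\|+O(\sqrt\theta\,r).
\end{aligned}
\end{equation}
For the first line, take $\alpha'=0$ and $\|f'\|=\ell/\kappa_1$ in \eqref{eq:key}, and use \eqref{eq:defect}. For the second, take $f'=0$ and $\alpha'=\pm\ell$. For the third, note that $|(d,\chi)|\le\sqrt{2\Phi(Gf)}+|\alpha_t|+\ell$, and use (3) together with $\|f\|\le\|d^t\|+\|\zeta^t\|+O(\theta r)$.

For small $\theta$, the system \eqref{eq:tri} implies $r=O(r_t+\kappa_1^T)$. The system is triangular, so we set
\[
\mathsf N_t=\|d^t\|+(12/\ve)|\alpha_t|+(12/\ve)^2\|\zeta^t\|,
\]
which is comparable to $r_t$. If $\theta$ is small in terms of $K$ and $\ve$, then
\[
\mathsf N_{t+1}\le\kappa_2\mathsf N_t+O(\sqrt\theta\,r)\le\kappa_3\mathsf N_t+\tfrac\ve4\kappa_1^T .
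\]
As long as \eqref{eq:hyp} has held at all earlier times, it follows for large $T$ that
\[
\mathsf N_t\le\kappa_4^{t-t_0}\max\{\mathsf N_{t_0},(\kappa_1/\kappa_4)^T\}=O(\delta_2)\,\kappa_4^{t-t_0}.
\]
Moreover, \eqref{eq:res} gives $h_t-\hat\tau=O(\delta_2)$, because $|\omega_t|\le1-c$ and $\ip ad=O(r)$. Choosing $\delta_2$ much smaller than $\delta_1$ preserves \eqref{eq:hyp}. This proves (i) for $t\le T$.

\medskip\noindent\textbf{Step 4: all later times.} Suppose that $t\ge t_0$, that $|h_t-\hat\tau|\le\delta_1$, and that $N^{10}r_t\le\mu$. By (4), $\|a\|,\|W\|\le N$. Therefore $q_t(\hat m)=\hat\rho+O(r_t^2)$ and $\nabla q_t(\hat m)=-a+O(Nr_t)$. The function $\frac12(q_t)_+^2$ is $c$-strongly convex within distance $N^{-2}$ of $\hat m$. Since $\hat\rho a\in\partial J(\hat m)$, we get $d=d^{t+1}=O(Nr_t)$. Equation \eqref{eq:rho} now gives
\[
d':=\rho'(a+x')-\hat\rho a=-\ip ada+\hat\rho x'+O(N^3r_t^2)=O(N^3r_t).
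\]
By \eqref{eq:kkt} and (4), both of the pairs
\[
(\hat m+d,\ \hat\rho a+d')\qquad\text{and}\qquad\big(\hat m+P(d+d'),\ \hat\rho a+(I-P)(d+d')\big)
\]
lie in the graph of $\partial J$. Their components have the same sum, so the pairs coincide by monotonicity. Hence $d\in S$, $Pd'=0$, and $m^{t+1}$ has the pattern of $\hat m$.

With $a_S=Pa$, the equation $Pd'=0$ reads
\[
\big(I+(h_t/\hat\rho)a_Sa_S^\top\big)d=P(d^t+W^\top e^t)+O(N^3r_t^2).
\]
Replacing $h_t$ by $\hat\tau$ changes the inverse of the matrix on the left by at most $|h_t-\hat\tau|/\hat\tau$, whatever the size of $a_S$. Also, $\|WP\|\le2$ by (5). Thus
\begin{equation}\label{eq:lin}
(d^{t+1},e^{t+1})=\mathsf M(d^t,e^t)+O(\delta_1r_t),
\end{equation}
where $\mathsf M(d,e)=(d^+,\omega_*e-Wd^+)$ and $d^+=(I+(\hat\tau/\hat\rho)a_Sa_S^\top)^{-1}P(d+W^\top e)$.

We bound the resolvent of $\mathsf M$. Let $x\in\mathbb C$ with $|x|\ge\kappa_3$. The equation $(x-\mathsf M)(d,e)=(d_0,e_0)$ is equivalent to $d=(d^++d_0)/x$ and $e=(e_0-Wd^+)/(x-\omega_*)$, where $d^+$ solves
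\[
H(x)d^+=P\big((1-\omega_*/x)d_0+W^\top e_0\big)
\]
on the complexification of $S$, with
\[
H(x)=PW^\top WP+\frac{(x-1)(x-\omega_*)}xI+\frac{\hat\tau}{\hat\rho}(x-\omega_*)a_Sa_S^\top .
\]
For a complex unit vector $u$,
\[
x\,u^*H(x)u=(1+b_1)x^2-(b_2+b_1\omega_*)x+\omega_*,
\]
where $b_1\ge0$ and, by (5), $|b_2|\le\kappa_2+\omega_*/\kappa_2$. This real quadratic is nonnegative at $\pm\kappa_2$, and the product of its roots lies in $[0,\kappa_2^2)$. Both roots therefore have modulus at most $\kappa_2$, and $\|H(x)^{-1}\|\le|x|/(|x|-\kappa_2)^2$. Cauchy's formula on $|x|=\kappa_3$ gives $\|\mathsf M^j\|=O(\kappa_3^j)$.

The norm $\sup_{j\ge0}\kappa_3^{-j}\|\mathsf M^j\cdot\|$ is thus equivalent to the Euclidean norm, with constants depending only on $K$ and $\ve$. In this norm, \eqref{eq:lin} contracts by $\kappa_3+O(\theta)\le\kappa_4$. Step 3 and the bound $N^{11}\kappa_4^T\le\mu$ let us start at $t=T$. For large $n$, the hypotheses of this step then persist, using \eqref{eq:res} for $h_t$. This proves (i) for all $t$. Part (ii) follows, since $N^{11}\kappa_4^t\le\mu$ implies the hypotheses of this step for large $n$. Finally, $r_t=O(\delta_2)$ for $t\ge t_0$, which together with Lemma \ref{lem:stab} gives the rest of (iii).
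\end{proof}

\section{Verification of the Conditions of the Main Technical Lemma}\label{sec:ver}

We prove Proposition \ref{prop:ver}, working under $\widehat\PP$. Call an event \emph{likely} if its complement has probability at most $e^{-c'n}$ for large $n$, where $c'>0$ depends only on the fixed constants. We take $T/n$ and $(\log N)/n$ small in terms of those constants. The bounds $\|A\|,\|\Gamma\|\le N$ are likely. For Conditions (3)--(5) we restrict to the event (2), so that $\hat m\in\cB$ and $c\le\hat\rho\le C$.

\subsection{Condition (1)}

Condition on $\hat g,\nu,\xi$, and identify $\nu^\perp$ with $\R^{n-1}$. Write $W=YL$, where $L$ is $\Pi$ with $n$ zero rows appended and $Y$ is Gaussian. The padding allows $T>p$. The algorithm uses $Y$ only through the successive products $YLd^0,Y^\top e^0,YLd^1,Y^\top e^1,\dots$, and each input is determined by the earlier products.

Apply Gram--Schmidt to $Ld^0,\dots,Ld^T$ and to $e^0,\dots,e^T$. If an input lies in the span of its predecessors, choose a new direction by a fixed measurable rule. This gives matrices $D$ and $E$ with orthonormal columns $D_i$ and $E_i$. Reveal $YD_0,Y^\top E_0,YD_1,\dots$ in this order. At each stage, the block of $Y$ on the orthogonal complements of the revealed directions is conditionally Gaussian. Let $\Xi$ be an independent Gaussian square matrix of size $T+1$. The vectors
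\[
YD_i+\sum_{j<i}E_j(\Xi_{ji}-E_j^\top YD_i),\qquad Y^\top E_j+\sum_{i\le j}D_i(\Xi_{ji}-E_j^\top YD_i)
\]
are then independent and Gaussian, because each known coordinate has been replaced by a fresh one. Collect them as the columns of $U_0$ and $G_0$, respectively. Comparing columns gives
\[
YD=U_0+E(G_0^\top D-\Xi),\qquad Y^\top E=G_0+D(U_0^\top E-\Xi^\top).
\]
Set $U=U_0D^\top L$ and $G=L^\top G_0+vg_0^\top$, where $g_0\in\R^{T+1}$ is an independent Gaussian vector. Then $G$ is Gaussian and independent of $(\hat g,\xi)$, so $\Gamma$ is Gaussian. Since $DD^\top Ld^t=Ld^t$ and $EE^\top e^t=e^t$, Condition (1) holds whenever $\|\Xi\|+\|g_0\|\le\eta$ and $\|U_0^\top U_0-I\|\le\eta$. Both bounds are likely when $T\le c\eta^2n$.

\subsection{Condition (2)}

The first bound is likely because $m^0$ is deterministic and $\hat m$ is independent of $G$. Here $\|\hat m\|\le R$ follows from the other parts of (2), since the proof of Lemma \ref{lem:stab} does not use the first bound.

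Apply Lemma \ref{lem:sch} to $\|g\|_\cB$ and to $\|M_\tau(g)\|$. This gives the bounds on $\Gamma^\top m$ and on $\|M\|$, since $\E\|M_\tau\|=F(\tau)+O(n^{-1/2})$. Next, $g\mapsto\sqrt{2\mathsf V(\tau,ug)}$ is $2R$-Lipschitz for $u\in[1,2]$. Also, $\mathsf V(\tau,u\Gamma f)$ is bounded and $C$-Lipschitz in $(\tau,u)$ when $\|\Gamma f\|_\cB\le C$. Lemma \ref{lem:sch} on a finite net of pairs $(\tau,u)$ gives the last assertion of (2).

For the two remaining inequalities, fix $\tau$ in the list and define
\[
\Psi(\rho,g)=\min_{m\in\cH,\ \|m\|\le R}\{\rho Q_\tau(m,g)+J(m)\}-\tfrac12\rho^2 .
\]
For $0\le\rho\le C$, this function is $C$-Lipschitz in $g$ and $C(1+\|g\|)$-Lipschitz in $\rho$. By Lemma \ref{lem:sch} on a net of size $CN/\eta$, it is likely that
\[
|\Psi(\rho,\Gamma f)-\E\Psi(\rho,g)|\le\eta/2\qquad\text{for all }\rho\in[0,C]\text{ and }\|f\|=1 .
\]
At $\rho=\rho(\tau)$ we have $\E\Psi\ge V(\tau)$, and the minimum defining $\Psi(\rho,\Gamma f)$ is attained at $M_\tau(\Gamma f)$. This gives the lower bound in (2).

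For the upper bound, use the candidate $M_\tau(g)$, replaced by $m^0$ when $\|M_\tau(g)\|>R$. That event has probability at most $e^{-n}$. By Cauchy--Schwarz and \eqref{eq:stein},
\[
\E\Psi(\rho,g)\le\rho\,\rho(\tau)+\E J(M_\tau)-\tfrac12\rho^2+CNe^{-n/2}\le V(\tau)+\eta/2 .
\]
By the minimax theorem, the minimum of $\frac12Q_\tau(\cdot,\Gamma f)_+^2+J$ over $\|m\|\le R$ equals $\max_{\rho\ge0}\Psi(\rho,\Gamma f)$. The candidate $m^0$ shows that this maximum is attained at some $\rho\le C$. It is therefore at most $V(\tau)+\eta\le R$. So the minimizer lies in $\cB$, as required.

\subsection{Condition (3)}

We must control $\Phi$ at exponentially small scales, around a point that depends on $\hat g$. We first remove this dependence from the function. For $\vartheta=(\tau,\rho,j_0)\in[1,R]\times[c,C]\times[0,R]$, define
\[
\varphi_\vartheta(x)=\max_{m\in\cB,\ J(m)\le j\le R}\{\ip xm-\Omega_\vartheta(m,j)\},\qquad
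\Omega_\vartheta(m,j)=\frac{\|m\|^2}{2\tau}+\frac j\rho+\frac{(j-j_0)^2}{2\rho^3}.
\]
At $\vartheta=(\hat\tau,\hat\rho,J(\hat m))$, the substitution $(m,j)=(\hat m+d,J(\hat m)+\hat\rho\chi)$ shows that
\begin{equation}\label{eq:link}
\nabla\varphi_\vartheta(\hat g)=\hat m,\qquad\Phi(x)=\hat\tau\big[\varphi_\vartheta(\hat g+x/\hat\tau)-\varphi_\vartheta(\hat g)\big]-\ip x{\hat m}.
\end{equation}

Fix a deterministic $\vartheta$ and omit it from the notation. The function $\varphi$ is convex, $\|\nabla\varphi\|\le R$, and $\nabla\varphi$ is $R$-Lipschitz. Put
\[
\Lambda(x)=\tfrac1n\operatorname{tr}\nabla^2\varphi(x)\in[0,RN],\qquad\Theta(x)=\ip x{\nabla\varphi(x)},
\]
where $\Lambda$ is defined almost everywhere. We use the following continuity property:
\begin{equation}\label{eq:holder}
\|x-x'\|_\cB+\|\vartheta-\vartheta'\|\le u\le1\quad\Longrightarrow\quad\varphi,\ \nabla\varphi\text{ and }\Theta\text{ change by }O(\sqrt u).
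\end{equation}
Indeed, the objective changes uniformly by $O(u)$ and is uniformly strongly concave. Moreover, $\Theta$ equals $\varphi$ plus the Lipschitz function $\Omega$ evaluated at the maximizer.

\medskip\noindent\textbf{Concentration of the Laplacian.} Let $g,g'$ be independent Gaussian vectors, and let $\delta\le1/(2R)$ be small. For $|\alpha|\le\delta$, the map $T_\alpha(x)=x+\alpha\nabla\varphi(x)$ is a bi-Lipschitz bijection. For $x=g+rg'$ and any Borel set $\mathcal A$, a change of variables gives
\begin{equation}\label{eq:cov}
\PP(x\in\mathcal A)=\E\big[1_{\mathcal A}(T_\alpha x)\,\mathsf w_\alpha(x)\big],
\end{equation}
where
\[
\mathsf w_\alpha=\det(I+\alpha\nabla^2\varphi)\exp\Big\{-\frac n{1+r^2}\Big(\alpha\Theta+\frac{\alpha^2}2\|\nabla\varphi\|^2\Big)\Big\}.
\]
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\begin{equation}\label{eq:weight}
\frac1n\log\mathsf w_\alpha\ge\alpha\Big(\Lambda-\frac\Theta{1+r^2}\Big)-\alpha^2(R\Lambda+R^2).
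\end{equation}
We have $\E\mathsf w_{\pm\delta}=1$. By Markov's inequality, outside probability $2e^{-n\delta^2}$,
\[
\big|\Lambda-\Theta/(1+r^2)\big|\le\delta(1+R\Lambda+R^2).
\]
For $r\le1$, we also have $|\Theta(x)|\le\|x\|_\cB\le C$ outside probability $e^{-n}$. Together these bounds imply $\Lambda\le C$. Hence, for a suitable $C$, the set
\[
\mathcal X=\{x:\ \|x\|_\cB>C\ \text{ or }\ |\Lambda(x)-\Theta(x)|>C\delta\}
\]
satisfies $\PP(g+rg'\in\mathcal X)\le3e^{-n\delta^2}$ for every $0\le r\le\delta$.

Off $\mathcal X$, inequality \eqref{eq:weight} gives $\mathsf w_\alpha\ge e^{-C|\alpha|n}$. Apply \eqref{eq:cov} to $g$ alone, conditionally on $g'$. This gives
\[
\PP(T_\alpha g+rg'\in\mathcal X,\ g\notin\mathcal X)\le e^{C|\alpha|n}\,\PP(g+rg'\in\mathcal X).
\]
Take $r_0=c\delta^2$, and let $|\alpha|,r\le r_0$. When $\|g'\|_\cB\le C$, property \eqref{eq:holder} gives $\Theta(T_\alpha g+rg')=\Theta(g)+O(\delta)$. Thus, for large $n$,
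\begin{equation}\label{eq:lap}
\PP\big(|\Lambda(T_\alpha g+rg')-\Theta(g)|>C\delta\big)\le e^{-n\delta^2/2}.
\end{equation}

\medskip\noindent\textbf{From the Laplacian to $\Phi$.} Gaussian integration by parts gives
\[
\E_{g'}\varphi(x+rg')-\varphi(x)=\int_0^ru\,\E_{g'}\Lambda(x+ug')\,du .
\]
Use \eqref{eq:lap}, the bound $\Lambda\le RN$, and Markov's inequality in $g$ on the event $\|g\|_\cB\le C$. For each fixed $(\vartheta,\alpha,r)$, outside probability $e^{-n\delta^2/3}$,
\[
\E_{g'}\varphi(T_\alpha g+rg')-\varphi(T_\alpha g)=\tfrac12r^2\Theta(g)+O(\delta r^2).
\]
Take a union bound over a grid of mesh $e^{-2c_1n}$ in these five parameters, where $c_1$ is a small multiple of $\delta^2$. By \eqref{eq:holder} and $\E\|g'\|_\cB\le C$, the estimate extends to all parameter values with an additional error $O(e^{-c_1n})$. We may therefore take $g=\hat g$ and the random parameter in \eqref{eq:link}. There $\Theta(\hat g)=\hat\tau\hat\omega$ and $\hat g+\alpha v/\hat\tau=T_{\alpha/\hat\tau^2}\hat g$. So it is likely that
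\begin{equation}\label{eq:mean}
\E_{g'}\Phi(\alpha v+rg')=\Phi(\alpha v)+\tfrac12\hat\omega r^2+O(\delta r^2+e^{-c_1n})\qquad\text{for all }|\alpha|,r\le r_0 .
\end{equation}

Now condition on $\hat g$. The function $x\mapsto\sqrt{2\Phi(\alpha v+rx)}$ is $r$-Lipschitz. By Lemma \ref{lem:sch}, outside probability $2e^{-c\delta^2n}$, its values at all points $Gf$ with $\|f\|=1$ are within $\delta r$ of its root mean square. Take a union bound over the grid in $(\alpha,r)$. By (2), $\Phi(\alpha v+rGf)$ is $C$-Lipschitz in $(\alpha,r)$. Squaring and using \eqref{eq:mean} gives Condition (3) with the error
\[
C\delta(\alpha^2+\|f\|^2)+Ce^{-c_1n}.
\]
Choose $\delta$ with $C\delta\le\theta$. Since $\kappa_1\ge\ve/4$, the last term is at most $\theta\kappa_1^{2T}$ when $T/n$ is small.

\subsection{Condition (4)}

Fix $\tau\in[1,R]$ and $\rho\in[c,C]$. For $x\in\R^p$, put
\[
b(x)=\prox_{(\tau/\rho)J}(\beta+\tau x),\qquad\mathsf h(x)=b(x)-\beta,\qquad\mathsf s(x)=\rho\big(x-\mathsf h(x)/\tau\big)\in\partial J(b(x)).
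\]
Let $\mathcal Y$ be the set of $x$ for which $(b(x),\mathsf s(x))$ lacks the property that (4) requires of $(\hat m,\hat\rho a)$.

We first bound the Gaussian measure of $\mathcal Y$. Divide $\R^p$ into chambers according to the signs of $u=\beta+\tau x$ and the order of its magnitudes. Within each chamber, cut along the hyperplanes on which two of the averages in \eqref{eq:iso} agree or one of them vanishes. There are at most $p^4$ of these. On each resulting open convex cell, the pattern of $b(x)$ is constant and the proximal operator has Jacobian equal to the projector onto $S(b(x))$. So $x\notin\mathcal Y$ if its cell contains the ball of radius $C\mu$ about $x$. By convexity, it suffices that the cell contain the $p$ coordinate segments of half-length $C\sqrt p\,\mu$ centered at $x$.

Almost every coordinate line meets at most $2p$ chambers, and hence has at most $4p^5$ points on cell boundaries. Each coordinate of a Gaussian vector has density at most $\sqrt n$. The Gaussian measure of $\mathcal Y$ is therefore at most $N^C\mu$.

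It remains to allow for the randomness of $(\hat\tau,\hat\rho)$. Write $m(x)=(\mathsf h(x),1)$, and consider the locally Lipschitz map $(x,\rho')\mapsto(g_1,g_2)\in\R^p\times\R$ given by
\[
g_1=\frac{\mathsf s(x)}{\rho'}+\frac{\mathsf h(x)}{\|m(x)\|},\qquad g_2=\|m(x)\|-\rho'-\ip{g_1}{\mathsf h(x)} .
\]
Suppose that $\|\hat g\|\le N$ and that $(\hat\tau,\hat\rho)$ is within $N^{-4}$ of $(\tau,\rho)$. Then $\hat g$ is the image of $(x,\hat\rho)$, where $x$ is the unique point for which $m(x)=\hat m$ and $\mathsf s(x)$ consists of the first $p$ coordinates of $\hat\rho a$.

At such points, $\|g_1-x\|\le CN^{-3}$. So the Gaussian density at $(g_1,g_2)$ is at most $C\sqrt n$ times the Gaussian density at $x$. Almost everywhere on this set, the derivative of the map is a matrix of norm at most $1+CN^{-4}$ plus a matrix of rank at most three and norm at most $CN$. Its determinant is thus $O(N^3)$. By the area formula, the vectors $\hat g$ that come from $x\in\mathcal Y$ have probability at most $N^C\mu$. Summing over a grid of $O(N^8)$ pairs $(\tau,\rho)$ gives the term $N^C\mu$ in Proposition \ref{prop:ver}.

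\subsection{Condition (5)}

Condition on $\hat g$ and $\nu$, with $k\ge1$ and $|k/n-\hat\omega|\le\eta$. Here $o(1)$ tends to zero with $\eta$. We have $W=Y\Pi$ for a Gaussian matrix $Y$ with $n-1$ rows. The usual bound on the largest singular value shows that $\|WP\|\le1+\sqrt{\omega_*}+o(1)$ is likely.

For the lower bound we use Gordon's inequality \cite{gordon}. For a closed set $\mathcal T$ of unit vectors, with probability at least $1-e^{-nu^2/2}$,
\[
\min_{x\in\mathcal T}\|Yx\|\ge\sqrt{1-2/n}-\E\max_{x\in\mathcal T}\ip gx-u .
\]
Let $u_0\in S$ be a unit vector parallel to $Pv$, chosen arbitrarily if $Pv=0$. Write a unit vector $d\in S$ as $d_1u_0+d_\perp$ with $d_\perp\perp u_0$. Then $\Pi d=d_1\Pi u_0+d_\perp$ is an orthogonal decomposition, and $\|\Pi d\|^2\ge1-\kappa_1d_1^2$. For $1\le j\le\lceil1/\eta\rceil$, apply Gordon's inequality to the unit vectors of $\Pi S$ whose component orthogonal to $\Pi u_0$ has norm at most $j\eta$. It is then likely that, for all such $d$,
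\[
\|Wd\|\ge\sqrt{1-\kappa_1d_1^2}-\sqrt{\omega_*}\,\|d_\perp\|-o(1).
\]
By Cauchy--Schwarz,
\[
\sqrt{\omega_*}\,\|d_\perp\|+\sqrt{(1-\omega_*/\kappa_1)(1-\kappa_1)}\le\sqrt{\kappa_1\|d_\perp\|^2+1-\kappa_1}=\sqrt{1-\kappa_1d_1^2}.
\]
The upper and lower bounds together give $|1+\omega_*-\|Wd\|^2|\le\kappa_1+\omega_*/\kappa_1+o(1)$. The function $\kappa+\omega_*/\kappa$ increases by at least $\ve^2/16$ between $\kappa_1$ and $\kappa_2$, so (5) holds for small $\eta$. This completes the proof of Proposition \ref{prop:ver}.

\section{Discussion and Future Work}\label{sec:disc}

With thresholds chosen by \eqref{eq:cal}, AMP is an exact SLOPE solver at finite size, and its iteration count is bounded independently of $p$ up to $p=e^{cn}$. For this algorithm, Theorems \ref{thm:main} and \ref{thm:dist} provide the extension beyond proportional growth that was asked for in \cite{bkrs}.

Several limitations remain. Our theorems do not concern the thresholds of \cite{bkrs} or the raw count $\|\beta^{t+1}\|_0^*/n$. That count is discontinuous, and we do not know whether it stays accurate at all iterations. We also need a bounded signal-to-noise ratio and noise with a density, whereas the assumptions of \cite{bkrs} allow discrete noise and $\sigma=0$. We do not claim that $\kappa_*$ is the best rate, and the proof gives no practical values for $t_0$ and $s$. Finally, Gaussianity of the design is used in Lemma \ref{lem:plant} and Condition (1), and other designs would need a different argument.

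\appendix

\section{State Evolution Analysis}\label{app:se}

\begin{proof}[Proof of Proposition \ref{prop:se}]
Use the normalization of Section \ref{sec:prelim}. Let $M$ range over square-integrable functions of a Gaussian vector $g$ with values in $\cH$, and write $\|M\|_2^2=\E\|M\|^2$. Define the continuous convex functionals
\begin{gather*}
\mathcal Q(M)=\|M\|_2-\E\ip gM,\qquad\cL(M)=\tfrac12\mathcal Q(M)_+^2+\E J(M),\\
\cL_\tau(M)=\tfrac12\big(\E Q_\tau(M,g)\big)_+^2+\E J(M).
\end{gather*}
Since
\begin{equation}\label{eq:major}
\E Q_\tau(M,g)=\mathcal Q(M)+(\|M\|_2-\tau)^2/(2\tau),
\end{equation}
we have $\cL_\tau\ge\cL$, with equality when $\|M\|_2=\tau$. Inequality \eqref{eq:width} with $m'=\E M$ gives $|\E\ip gM|\le2K\E J(M)+\frac12\|M\|_2$. Therefore
\begin{equation}\label{eq:coerc}
\tfrac12\le\tfrac12\|M\|_2\le\sqrt{2\cL(M)}+2K\cL(M).
\end{equation}
So $\cL$ and $\cL_\tau$ are coercive, attain their minima, and are bounded below by some $c>0$.

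A point $M$ minimizes $\cL_\tau$ if and only if it minimizes $\rho\E Q_\tau+\E J$ with $\rho=(\E Q_\tau(M,g))_+$. Comparing a minimizer with $m^0$ gives
\begin{equation}\label{eq:rholow}
c\le\cL_\tau(M)\le\rho\,\frac{\tau_0^2+\tau^2}{2\tau}.
\end{equation}
Thus $\rho>0$. By \eqref{eq:sq} and strong convexity the minimizer is unique, and it corresponds to $B(\tau,\tau/\rho)$. By Stein's identity, the equation $\rho=\E Q_\tau(M,g)$ is \eqref{eq:popcal} with $\gamma=\tau/\rho$. Hence $\gamma(\tau)$ exists and is unique, the minimizer is $M_\tau$, and the minimum is $V(\tau)$.

A minimizer of $\cL$ also minimizes $\cL_\tau$ when $\tau$ is its own norm, so it gives a solution of \eqref{eq:fp}. Conversely, take any solution of \eqref{eq:fp} and let $M_*=M_{\tau_*}$. Using $\rho_*(g-M_*/\tau_*)\in\partial J(M_*)$ and \eqref{eq:sq}, we get
\begin{equation}\label{eq:growth}
\cL(M)-\cL(M_*)\ge\rho_*\big(\|M\|_2-\E\ip{M_*}M/\tau_*\big)+\tfrac12\big(\mathcal Q(M)_+-\rho_*\big)^2 .
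\end{equation}
Inequality \eqref{eq:angle} holds in $L^2$ with the same proof. So $M_*$ is the only minimizer of $\cL$, and the solution of \eqref{eq:fp} is unique.

Let $M^0=m^0$ and $M^{t+1}=M_{\tau_t}$, so that $\|M^t\|_2=\tau_t$. Then
\[
V(\tau_*)\le\cL(M^{t+1})\le V(\tau_t)\le\cL(M^t)\le\tau_0^2/2 .
\]
The claimed bounds on $\tau$ and $\gamma$ follow from \eqref{eq:coerc}, \eqref{eq:rholow} and $\rho^2\le2V$.

Put $\mathsf e_t=\cL(M^t)-\cL(M_*)$. By \eqref{eq:growth}, $\|M^t-M_*\|_2^2\le C\mathsf e_t$. Evaluate $\cL_{\tau_t}$ at $(1-u)M^t+uM_*$ for $u\in[0,1]$. Convexity of $\cL$ and \eqref{eq:major} give
\[
\mathsf e_{t+1}\le(1-u+Cu^2)\mathsf e_t .
\]
A small constant $u$ gives $\mathsf e_t\le Ce^{-ct}$. By \eqref{eq:growth}, $M^t\to M_*$ and $\mathcal Q(M^t)\to\rho_*$ geometrically. The same is then true of $\tau_t$ and of $\omega(\tau_t)=(\tau_{t+1}-\mathcal Q(M^{t+1}))/\tau_t$.
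\end{proof}

\section{Proof of Lemma \ref{lem:plant}}\label{app:plant}

We drop the hats and write $x=\rho/\tau=1-\hat\omega$. The set $\{g:\rho>0\}$ is open, and $g\mapsto m$ is locally Lipschitz on it by local strong convexity. Choose local smooth orthonormal frames $O_\nu$ of $\nu^\perp$ and $O_v$ of $v^\perp$, and write $W=O_\nu YO_v^\top$ with $Y\in\R^{(n-1)\times p}$. Under $\widehat\PP$, the matrix $Y$ is Gaussian and independent of $(g,\nu)$. The map $(g,\nu,Y)\mapsto A$ is locally Lipschitz between spaces of dimension $n(p+1)$. We compute its Jacobian.

At almost every point of the set on which $m$ has a given pattern, we have $dm\in S$ and $P\,d(\rho a)=0$. Also,
\[
dv=\Pi\,dm/\tau,\qquad da=dg-dv,\qquad d\rho=-\ip a{dm}-\ip m{dg}.
\]
Let $O$ have as columns an orthonormal basis of $S$, and put $H=O^\top(aa^\top+x\Pi)O$. This matrix is positive definite because $v\notin S$. The relations above give
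\[
D:=\frac{\partial v}{\partial g}=\frac1\tau\,\Pi OH^{-1}O^\top(\rho I-am^\top).
\]
The differential of $A$ splits into three orthogonal blocks:
\begin{gather*}
dA^\top\nu=(I-D)\,dg-W^\top d\nu,\qquad(I-\nu\nu^\top)\,dA\,v=-WD\,dg-x\,d\nu,\\
O_\nu^\top dA\,O_v=dY+\text{terms in }(dg,d\nu).
\end{gather*}
Take a Schur complement, and use $\det(I+B_1B_2)=\det(I+B_2B_1)$ and $Wm=\Pi m=0$. The Jacobian equals
\[
x^{n-1}\big|\det(I-D+W^\top WD/x)\big|=x^{n-1}\,\mathsf R,\qquad\mathsf R=\frac{\det O^\top(aa^\top+W^\top W)O}{\det H}.
\]
Furthermore, $\|A\|_F^2=\|g\|^2+\|Y\|_F^2+2x-1$. By the area formula, the expected number under $\PP$ of SLOPE solutions whose triple lies in a set $\mathcal A$ is $\widehat\E[1_{\mathcal A}\mathsf L]$, where
\[
\mathsf L=1_{\{x>0\}}\Big(\frac n{2\pi}\Big)^{(n-1)/2}|\mathbb S^{n-1}|\,e^{n/2-nx}x^{n-1}\,\mathsf R .
\]

Condition on $g$. The rows of $O_\nu^\top WO$ are independent with law $\mathcal N(0,O^\top\Pi O/n)$. Whiten them, and rotate the whitened vector $O^\top a$ onto the first axis. Expanding both determinants shows that $\mathsf R$ is a convex combination, with weights depending only on $g$, of
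\[
x^{-j}\det(Y_j^\top Y_j),\qquad j\in\{k-1,k\},\ j\ge0,
\]
where $Y_j$ is a Gaussian $(n-1)\times j$ matrix. This determinant vanishes for $j\ge n$. Otherwise it is distributed as $n^{-j}\prod_{i=1}^j\chi^2_{n-i}$, with independent factors. Its mean is $n^{-j}(n-1)!/(n-1-j)!$, and its second moment is at most $\prod_{i=1}^{n-1}(1+2/i)\le n^2$ times the squared mean.

Consequently, $\widehat\E[\mathsf L^2\mid g]\le n^2\,\widehat\E[\mathsf L\mid g]^2$. Also, $\widehat\E[\mathsf L\mid g]$ is a convex combination of the numbers $C_n\PP(\mathrm{Poisson}(nx)=n-1-j)$, where by Stirling's formula
\[
C_n=\Big(\frac n{2\pi}\Big)^{(n-1)/2}|\mathbb S^{n-1}|\,e^{n/2}\,\frac{(n-1)!}{n^{n-1}}\le2\sqrt{\pi n}\le4\sqrt n .
\]
The expected number of solutions is thus finite. Since the solution set is convex, it is almost surely a single point. Cauchy--Schwarz gives the first inequality of the lemma, and the independent probe $\xi$ does not affect the argument.

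For the second inequality, $|k/n-\hat\omega|>\eta$ implies $|n-1-j-nx|\ge\eta n/2$. We conclude with the bound $\PP(\mathrm{Poisson}(u)=i)\le\exp\{-(i-u)^2/(2\max\{i,u\})\}$, using $i\le n$. \qed

\section{Proof of Remark \ref{rem:ass}}\label{app:ass}

The set $\partial J(0)$ contains every vector whose magnitudes are dominated by a permutation of $\lambda$. Hence $\|\prox_{KJ}(u)\|^2\le\sum_i(|u_i|-K\lambda_{\varsigma(i)})_+^2$ for every permutation $\varsigma$.

For the first claim, let $\bar A=p^{-1}\sum_ie^{Z_i^2/8}$. Then $|Z|_{(i)}^2\le8\log(p\bar A/i)$, so
\[
\big(|Z|_{(i)}-3\sqrt{\log(2p/i)}\big)_+^2\le8\big(\log(\bar A/2)\big)_+\le4(\bar A-2)_+\le\frac{(\bar A-\E\bar A)^2}{2-\E\bar A}.
\]
We have $\E\bar A=2/\sqrt3$ and $\operatorname{Var}\bar A=(\sqrt2-4/3)/p$. The expected sum over $i$ is therefore less than $1/4$.

For the second claim, let the unsorted weights be i.i.d.\ copies of a positive variable $\lambda_0$. By the law of large numbers, the upper limit of $p^{-1}\E_Z\|\prox_{KJ}(\sigma Z)\|^2$ is at most $\E(\sigma|Z_1|-K\lambda_0)_+^2$. This tends to zero as $K\to\infty$, which gives (A3). The law of large numbers also gives (A2).

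For the last claim, rotational invariance of $X$ shows that the conditional probability of failure given $w$ depends only on $\|w\|$. Let $f$ be the noise density, and fix a small $c'>0$. The event
\[
|w_1|\ge1/n,\qquad f(w_1)\le n,\qquad\big|\|w\|^2/(n\sigma^2)-1\big|\le c'
\]
has probability tending to one. Restricted to it, $\|w\|^2$ has density at most $n^2$. Under Gaussian noise, the density of $\|w\|^2$ on the same interval is at least $e^{-cn/2}$ for large $n$. This transfers every conclusion whose failure probability is exponentially small, namely Theorem \ref{thm:main}(a) and Theorem \ref{thm:dist}.

For Theorem \ref{thm:main}(b), cover this interval by $O(\sqrt n)$ intervals of length $\sigma^2\sqrt n$. On each one, compare with Gaussian noise whose variance $\sigma'^2$ matches its center, so that the density ratio is polynomial in $n$. Assumptions (A2) and (A3) hold for $\sigma'$ with $2K$ in place of $K$. The proof of (b) gives failure probability $N^{-10}$ after enlarging $C''$, so a union bound suffices. Rule (D) does not involve $\sigma$. For rule (O), let $c'\to0$ slowly. Its coefficients for $\sigma$ and $\sigma'$ then differ by $o(1)$ uniformly in $t$: for fixed $t$ this follows from the strong convexity in Appendix \ref{app:se}, and for large $t$ from Proposition \ref{prop:se}. Such a change only adds $o(1)$ to $\Delta_t$ in Step 2 and to \eqref{eq:handoff}, so Lemma \ref{lem:main} still applies. \qed

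\end{document}
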